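# Optimal Sure Screening with the Robust Partial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia (2021) proposed two screeners built on the correlation of two indicators: RC-SIS, and its exposure-adjusted version RPC-SIS. For a minimal utility of order $n^{-\tau}$ and $L_n$ spline basis functions, the main theorem there allows $\log p_n=o(n^{1-2\tau}L_n^{-4})$. It also assumes that the variances of the indicators are bounded below, which no continuous variable satisfies. We remove that assumption and obtain the optimal dimension. First, the square root of the sample utility is sub-Gaussian at scale $n^{-1/2}$, with a universal constant, for every bivariate law with continuous marginals. Second, when the residuals have bounded conditional Fisher information, RPC-SIS allows $\log p_n=o(n^{1-\tau})$, for a general convex loss and without sample splitting. Third, under additional conditions, both screeners select the active set exactly once the minimal utility exceeds $(\log p_n)/(2n)$ by any fixed factor. Below this level no procedure can guarantee even sure screening.

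## 1 Introduction

When the number $p_n$ of predictors far exceeds the sample size $n$, an analysis usually begins by discarding the predictors whose marginal utility is small. Since Fan and Lv (2008), such a rule has been judged by the sure screening property: it should keep every active predictor with probability tending to one. A sure screening theorem is stronger when it permits weaker signals and more predictors.

One line of work seeks utilities that are insensitive to outliers in both variables. Examples are Kendall's correlation (Li et al. (2012)), a modified Blum–Kiefer–Rosenblatt correlation (Zhou and Zhu (2018)) and the copula correlation of Xia and Li (2021). Recently, Cheng, Li and Ke (2026) proved a tail bound for a Wasserstein copula divergence that is sub-Gaussian up to a factor $\log^2n$ in the exponent. The robust correlation (RC) utility of Xia (2021) is essentially the weighted Hoeffding statistic of Thas and Ottoy (2004); see also Heller et al. (2016). For unweighted statistics such as Hoeffding's $D$, Drton, Han and Shi (2020) obtained rate-optimal tests at signal level $(\log p_n)/n$. Their arguments use bounded U-statistic kernels, whereas the RC weights are random and unbounded. Weighted copula processes do have a weak convergence theory (Berghaus, Bücher and Volgushev (2017)), but it needs a smooth copula and does not give exponential bounds.

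A second line adjusts for an exposure variable, and the adjustment is expensive in existing theory. For a signal $n^{-\tau}$, the error bound of Zhou et al. (2018) has exponent $n^{1/2-2\tau-2\theta}$ at bandwidth $n^{-\theta}$. Xia (2021) applies RC to spline residuals, which gives the robust partial correlation (RPC). Theorems 3.5 and 3.6 there have exponent $n^{1-2\tau}L_n^{-4}$ for the $L_2$ loss and $\min(n^{1-2\tau}L_n^{-3},n^{1-4\tau}L_n^{-2})$ for the $L_1$ loss.

We study the same screeners as Xia (2021). Our results differ in four ways.

- (i) Conditions (D2) and (D8) of that paper bound $F(1-F)$ away from zero over the range of each variable or residual. This is impossible for a continuous $F$, because $F(X)$ is uniform. In particular, (D8) contradicts the density condition (D7) that accompanies it. We use neither (D2) nor (D8).
- (ii) For RC-SIS with signal $n^{-\kappa}$, the exponent $n^{1-2\kappa}$ becomes $n^{1-\kappa}$, with no condition on the copula.
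- (iii) For RPC-SIS, the exponent becomes $n^{1-2\tau}L_n^{-1}$ under the remaining distributional conditions of Xia (2021). Under a Fisher information condition it becomes $n^{1-\tau}$.
- (iv) The exponents $n^{1-\kappa}$ and $n^{1-\tau}$ are optimal among all procedures, and we identify the exact constant.

The table illustrates (iii) for regression functions of smoothness $d=2$, with $L_n$ chosen as favorably as possible.

| Result | Signal $n^{-\tau}$ | $\log p_n=n^\alpha$ allowed |
|---|---|---|
| Xia (2021), $L_1$ loss | $\tau<1/6$ | $\alpha<1-6\tau$ |
| Xia (2021), $L_2$ loss | $\tau<3/14$ | $\alpha<1-14\tau/3$ |
| Theorem 3.4, bounded densities | $\tau<3/10$ | $\alpha<1-8\tau/3$ |
| Theorem 3.4, bounded Fisher information | $\tau<4/5$ | $\alpha<1-\tau$ (optimal) |

The proofs have three ingredients. First, a perturbation bound for $2\times2$ tables shows that the root utility is Lipschitz in Hellinger distance, despite its unbounded weights. Second, a conditioning argument turns this bound into concentration without logarithmic loss. Third, the ranks of the fitted residuals can be recovered from $O(L_n)$ observations. The last step adapts the sample compression idea of Littlestone and Warmuth (1986), in the form familiar from support vector machines.

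Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Screening with the Robust Correlation (RC-SIS)

Let $P$ be the law of a pair $(Y,X)$. For $w=(y,x)$, let $\rho_P(w)$ be the correlation of $I(Y\le y)$ and $I(X\le x)$, set to zero if either indicator is degenerate. Define

$$T(P)=\Big(\int\rho_P^2\,dP\Big)^{1/2}.$$

Given $n\ge3$ i.i.d. observations, the utilities $u_j^{RC}$ and $\widehat u_j^{RC}$ are the values of $T^2$ at the true and the empirical law of $(Y,X_j)$. RC-SIS selects

$$\widehat{\mathcal M}_a=\{j\le p_n:\widehat u_j^{RC}>\varsigma_n\}.$$

The active set $\mathcal M_{1*}$ indexes the predictors on which the law of $Y$ given $\mathbf X$ depends.

### 2.2 Screening with the Robust Partial Correlation (RPC-SIS)

Let $Z$ be an exposure and $\ell$ a loss, and write $W_0=Y$ and $W_j=X_j$. Let $m_j(z)$ minimize $a\mapsto E\{\ell(W_j-a)-\ell(W_j)\mid Z=z\}$, and put $\varepsilon_j=W_j-m_j(Z)$. For a linear space $\mathcal G$ of functions of $Z$, of dimension $L=L_n$, let

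$$\widehat g_j\in\arg\min_{g\in\mathcal G}\sum_{i=1}^n\ell\{W_{ij}-g(Z_i)\},\qquad \widehat\varepsilon_{ij}=W_{ij}-\widehat g_j(Z_i).$$

The utility $u_j^{RPC}$ is $T^2$ at the law of $(\varepsilon_0,\varepsilon_j)$. Its estimate $\widehat u_j^{RPC}$ is $T^2$ at the empirical law of the pairs $(\widehat\varepsilon_{i0},\widehat\varepsilon_{ij})$. RPC-SIS selects

$$\widehat{\mathcal M}_b=\{j\le p_n:\widehat u_j^{RPC}>\nu_n\}.$$

A spline space with $\ell(u)=u^2$ or $\ell(u)=|u|$ gives RPC-SIS(L2) or RPC-SIS(L1). The active set $\mathcal M_{2*}$ is defined through the law of $Y$ given $(\mathbf X,Z)$. In either problem, $s_n\ge1$ is the size of the active set.

## 3 Theoretical Results

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\|\cdot\|_q$ for the $L^q$ norm. Norms of functions of $Z$ refer to the law of $Z$, and $\|\cdot\|_\infty$ is the supremum over its range. The positive constants $c,C$ may change from line to line. They depend only on the constants $K$ and $M$ below.

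### 3.1 Concentration of $\widehat u_j^{RC}$

Call a variable $X$ with distribution function $F$ *$K$-regular* if

$$\Pr\big[0<\min\{F(X),1-F(X)\}\le s\big]\le Ks\quad\text{for all }s>0.$$

**Proposition 3.1.** *Let $P$ have $K$-regular marginals, and let $D$ be the set of $w$ at which one of the two indicators is degenerate under $P$. Then, for every law $Q$ on $\mathbb R^2$,*

$$|T(Q)-T(P)|\le CH(P,Q)+P(D)^{1/2}.$$

*The last term vanishes if $P$ has continuous marginals.*

**Theorem 3.1.** *(Concentration for RC) Let $P$ have $K$-regular marginals, and let $P_n$ be the empirical law of $n$ independent draws from $P$. For all $x>0$,*

$$\Pr\{|T(P_n)-T(P)|>x\}\le3\exp(-cnx^2).$$

*Remark 1* Every continuous law is 2-regular, as is the uniform law on any finite set. A categorical variable is $K_1^{-1}$-regular if $F(1-F)\ge K_1$ at each value except the largest. The number $J$ of categories does not otherwise enter, in contrast to the factor $J^{-2}$ in Theorem 3.4 of Xia (2021). Some condition on atoms is necessary. If $X=Y$ is Bernoulli with mean $n^{-2}$, then $T^2(P)=1-n^{-2}$, while $T(P_n)=0$ with probability at least $1-1/n$.

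### 3.2 Sure Screening Property for RC-SIS

Apart from a minimal signal, we need one condition.

(C1) The response and all predictors are $K$-regular.

**Theorem 3.2.** *(Sure Screening for RC-SIS) Suppose that (C1) holds and $\min_{j\in\mathcal M_{1*}}u_j^{RC}\ge2\varsigma_n>0$.*

*(i) $\Pr(\mathcal M_{1*}\subset\widehat{\mathcal M}_a)\ge1-3s_n\exp(-cn\varsigma_n)$.*

*(ii) $\Pr(|\widehat{\mathcal M}_a|\le2\varsigma_n^{-1}\sum_ju_j^{RC})\ge1-3p_n\exp(-cn\varsigma_n)$.*

*(iii) If $u_j^{RC}\le\varsigma_n/2$ for all $j\notin\mathcal M_{1*}$, the bound in (ii) also holds for $\Pr(\widehat{\mathcal M}_a=\mathcal M_{1*})$.*

Thus a signal of order $n^{-\kappa}$ permits $\log p_n=o(n^{1-\kappa})$ for every $\kappa\in(0,1)$.

### 3.3 Sure Screening Property for RPC-SIS

The following conditions are required for all $j$, with a common constant $M\ge1$. Conditions (C4)–(C6) are alternatives to one another.

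(C2) Every $g\in\mathcal G$ satisfies $\|g\|_\infty\le M\sqrt L\|g\|_2$, and some $g_j^*\in\mathcal G$ satisfies $\|g_j^*-m_j\|_\infty\le a_n$.

(C3) The loss is convex and, for $|a|\le1/M$,

$$a^2/M\le E\{\ell(\varepsilon_j-a)-\ell(\varepsilon_j)\mid Z\}\le Ma^2.$$

The Lipschitz constant $\Lambda_j$ of $\ell$ on $[\varepsilon_j-1,\varepsilon_j+1]$ satisfies $E\{\exp(\Lambda_j/M)\mid Z\}\le2$.

(C4) The density of $\varepsilon_j$ is at most $M$.

(C5) Given $Z=z$, the pair $(\varepsilon_0,\varepsilon_j)$, $j\ge1$, has a density $f_{j,z}$, and $H\{f_{j,z}(\cdot+v),f_{j,z}\}\le M|v|$ for all $z$ and all $v\in\mathbb R^2$.

(C6) The pair $(\varepsilon_0,\varepsilon_j)$, $j\ge1$, is independent of $Z$. Its density $f_j$ satisfies $\|\nabla^2f_j^{1/2}\|_{L^2(\mathbb R^2)}+\|\nabla f_j^{1/4}\|_{L^4(\mathbb R^2)}\le M$, with weak derivatives.

*Remark 2* Conditions (C2)–(C4) follow from those of Xia (2021). For B-splines with quasi-uniform knots, (D4) and (D5) there give (C2) with $a_n=O(L^{-d})$, where $d>1/2$ is the smoothness of the $m_j$ (de Boor (2001)). Condition (C3) follows from the tail condition (D6) for the $L_2$ loss. For the $L_1$ loss it follows from the local density condition (D10), and no moments are needed. Condition (C4) is part of (D7).

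Condition (C5) is additional. It holds if the conditional Fisher information for location is bounded, and it allows heteroscedasticity. For example, it holds when $Y$ and $X_j$ each contain an independent additive normal, Laplace, Student or Cauchy noise of fixed scale.

Define

$$r_n^2(t)=\frac{L\log n+t}{n}+a_n^2.$$

**Theorem 3.3.** *(Concentration for RPC) Assume (C2) and (C3). Put $e_n(t)=\sqrt L\,r_n(t)$ under (C4), or $e_n(t)=r_n^2(t)$ under (C5). If $t\ge1$ and $Lr_n^2(t)\le c$, then for each $j$,*

$$\Pr\Big\{\big|(\widehat u_j^{RPC})^{1/2}-(u_j^{RPC})^{1/2}\big|>Ce_n^{1/2}(t)\Big\}\le Ce^{-t}.$$

**Theorem 3.4.** *(Sure Screening for RPC-SIS) Assume (C2), (C3) and $\min_{j\in\mathcal M_{2*}}u_j^{RPC}\ge2\nu_n>0$. Put $b_n=\nu_n^2/L$ under (C4), or $b_n=\min(\nu_n,1/L)$ under (C5). Suppose that*

$$n^{-1}L\log n+a_n^2\le cb_n.\tag{1}$$

*(i) $\Pr(\mathcal M_{2*}\subset\widehat{\mathcal M}_b)\ge1-Cs_n\exp(-cnb_n)$.*

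*(ii) $\Pr(|\widehat{\mathcal M}_b|\le2\nu_n^{-1}\sum_ju_j^{RPC})\ge1-Cp_n\exp(-cnb_n)$.*

*(iii) If $u_j^{RPC}\le\nu_n/2$ for all $j\notin\mathcal M_{2*}$, the bound in (ii) also holds for $\Pr(\widehat{\mathcal M}_b=\mathcal M_{2*})$.*

*Remark 3* Take B-splines and $\nu_n\asymp n^{-\tau}$. Under (C4), condition (1) holds for large $n$ if $L^2\log n=o(n^{1-2\tau})$ and $L^{d-1/2}n^{-\tau}\to\infty$. Both are implied by the assumptions of Theorem 3.5 of Xia (2021), and by those of Theorem 3.6 there when $d\ge1$. The exponent $nb_n$ is of order $n^{1-2\tau}/L$.

Under (C5), let $0<\tau<2d/(2d+1)$ and take $L\asymp n^\beta$ with $\tau/(2d)<\beta<\min(\tau,1-\tau)$. Then (1) holds for large $n$, and $nb_n\asymp n^{1-\tau}$. Both RPC-SIS(L2) and RPC-SIS(L1) therefore allow $\log p_n=o(n^{1-\tau})$, as if the $m_j$ were known.

Under (C6), sample splitting removes the lower limit that (1) places on the signal.

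**Theorem 3.5.** *(Split-sample RPC-SIS) Fit the $\widehat g_j$ on one half of the sample and compute $\widehat u_j^{RPC}$ on the other. Assume (C2), (C3), (C6) and $Lr_n^4(0)\le M/n$. Then Theorem 3.3 holds with $e_n(t)=t/n$. For large $n$, Theorem 3.4 holds with $b_n=\min(\nu_n,1/L)$ and without condition (1).*

For $d>1$, the choice $L\asymp n^{1/(2d+1)}$ is admissible here. It extends the range $\log p_n=o(n^{1-\tau})$ to all remaining $\tau<1$, and it covers signals of order $(\log p_n)/n$ when $p_n$ is polynomial in $n$.

### 3.4 Optimality of RC-SIS and RPC-SIS

**Theorem 3.6.** *(Exact Screening Boundary) Let $p_n\to\infty$, $\log p_n=o(n)$ and $\log s_n=o(\log p_n)$. Fix $\eta\in(0,1)$, and set*

$$u_n^*=\frac{\log p_n}{2n},\qquad\varsigma_n=\nu_n=(1+\eta)u_n^*.$$

*(i) Suppose that all marginals are continuous, each inactive $X_j$ is independent of $Y$, and $\min_{j\in\mathcal M_{1*}}u_j^{RC}\ge(1+2\eta)u_n^*$. Then $\Pr(\widehat{\mathcal M}_a=\mathcal M_{1*})\to1$.*

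*(ii) Assume (C2), (C3), (C5), $L\log n+na_n^2=o(\log p_n)$ and $L\log p_n=O(n)$. Suppose that $\varepsilon_0$ is independent of $(X_j,Z)$ for each inactive $j$, and $\min_{j\in\mathcal M_{2*}}u_j^{RPC}\ge(1+2\eta)u_n^*$. Then RPC-SIS without splitting satisfies $\Pr(\widehat{\mathcal M}_b=\mathcal M_{2*})\to1$.*

*(iii) Let $0<u_n\le(1-\eta)u_n^*$. For large $n$ there are laws $\mathbb P_1,\dots,\mathbb P_{p_n}$ with the following properties. Under $\mathbb P_j$, only $X_j$ is active, and both its utilities equal $u_n$. The continuity and independence assumptions of (i) and (ii) hold, as do (C3) and (C5) for the $L_1$ and $L_2$ losses, and all $m_k$ vanish. Yet every selection rule $\widehat{\mathcal M}$ satisfies*

$$\min_j\mathbb P_j\big(j\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le p_n^{\eta/4}\big)\to0.$$

*Remark 4* Dependence among the predictors is unrestricted in (i) and (ii). For B-splines and $\log p_n=n^\alpha$, the rate conditions in (ii) can be met whenever $1/(2d+1)<\alpha<1$.

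## 4 Extensions and Concluding Remarks

Xia (2021) left general losses and multiple exposures for future work. Our theorems apply to both, since they allow any loss satisfying (C3) and any space satisfying (C2), whatever the dimension of $Z$.

Some questions remain. We have not shown that the term $n^{-1}L\log n+a_n^2$ is necessary for the unsplit procedure. The exact constant for RPC-SIS is proved only when the response residual is independent of $Z$ and $\log p_n$ dominates the spline error terms. As in the earlier work, large utilities of the active predictors are assumed, and so are small utilities of the inactive ones when exact selection is claimed. We report no numerical work; experiments with the unsplit procedures are in Xia (2021).

## Appendix: Proofs

We use Bernstein's inequality (van der Vaart and Wellner (1996), Lemma 2.2.11). For at most $n$ independent centered variables with $E|\zeta_i|^k\le k!\sigma^2B^{k-2}/2$ for all $k\ge2$, it states that

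$$\Pr\Big(\Big|\sum\zeta_i\Big|>y\Big)\le2\exp\Big\{-\frac{y^2}{2(n\sigma^2+By)}\Big\}.$$

Integration gives, for $q\ge1$,

$$\Big\|n^{-1}\sum\zeta_i\Big\|_q\le C\big(\sigma\sqrt{q/n}+Bq/n\big).\tag{A.1}$$

Also, for a random $A\ge0$ and numbers $a\ge0$ and $h>0$,

$$\|A-a\|_q\le C(h\sqrt a+h^2)\quad\Longrightarrow\quad\|\sqrt A-\sqrt a\|_q\le C'h.\tag{A.2}$$

To see this, bound $|\sqrt A-\sqrt a|$ by $|A-a|/\sqrt a$ if $\sqrt a\ge h$, and by $|A-a|^{1/2}$ otherwise. Finally, recall that $H$ does not increase under measurable maps, that $H^2$ is jointly convex, and that $|P(E)^{1/2}-Q(E)^{1/2}|\le H(P,Q)$.

### A1 Proofs for Sections 3.1 and 3.2

For a $2\times2$ probability table $\pi$, let $\phi(\pi)$ be the correlation of the row and column indicators, or zero if a margin vanishes. Let $\mu(\pi)=\sqrt{ab}$, where $a$ is the smaller row sum and $b$ the smaller column sum.

**Lemma A.1.** *Let $\mu=\mu(\pi)>0$, $\phi=\phi(\pi)$ and $h=H(\pi,\pi')$, where $\pi'$ is any table. Then*

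$$|\phi(\pi')-\phi|\le C\big(h+h\sqrt{|\phi|/\mu}+h^2/\mu\big).$$

**Proof of Lemma A.1** We may assume $h\le1/10$. Relabel both tables in the same way so that row 1 and column 1 of $\pi$ have sums $a,b\le1/2$. Put

$$\alpha=\sqrt{\pi_{11}/a},\quad\beta=\sqrt{\pi_{11}/b},\quad\theta=\alpha\beta,\quad\gamma=\{(1-a)(1-b)\}^{-1/2}.$$

Then $\phi=\gamma(\theta-\sqrt{ab})$. Define the primed quantities from row 1 and column 1 of $\pi'$, with $0/0=0$. The same formula then gives $\phi(\pi')$.

The square root of each cell or margin changes by at most $h$. Hence $|\sqrt{a'b'}-\sqrt{ab}|\le2h$ and $|\gamma'-\gamma|\le Ch$, so that $|\phi(\pi')-\phi|\le C(h+|\theta'-\theta|)$. Since $\alpha'\le1$,

$$\sqrt a\,|\alpha'-\alpha|\le\alpha'|\sqrt a-\sqrt{a'}|+\big|\sqrt{\pi'_{11}}-\sqrt{\pi_{11}}\big|\le2h.$$

Likewise $\sqrt b\,|\beta'-\beta|\le2h$. Therefore

$$|\theta'-\theta|\le\alpha|\beta'-\beta|+\beta|\alpha'-\alpha|+|\alpha'-\alpha||\beta'-\beta|\le4h\sqrt{\theta/\mu}+4h^2/\mu.$$

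It remains to note that $\theta=\mu+\phi/\gamma\le\mu+|\phi|$. $\square$

Now fix $P$ with $K$-regular marginals. Let $\pi(w)$ be the table of the two indicators at $w$, and abbreviate $\rho=\rho_P$, $T=T(P)$ and $\mu(w)=\mu\{\pi(w)\}$. Where $\mu>0$, define

$$\Delta(w,h)=h+h\sqrt{|\rho|/\mu}+h^2/\mu,\qquad G(w,h)=\min\{1,|\rho|\Delta+\Delta^2\}.$$

Set $G=0$ where $\mu=0$. By Lemma A.1, if $\mu(w)>0$ and $H\{\pi',\pi(w)\}\le h$, then

$$|\phi^2(\pi')-\rho^2(w)|\le CG(w,h).\tag{A.3}$$

**Lemma A.2.** *For $h>0$, $\int G(w,h)\,dP(w)\le C(Th+h^2)$.*

**Proof of Lemma A.2** Since $\sqrt{ab}\ge\min(a,b)$, regularity gives $P(0<\mu\le s)\le2Ks$. Integrating this bound yields

$$\int_{0<\mu\le s}\mu^{-1/2}dP\le4K\sqrt s,\qquad\int_{\mu>s}\mu^{-2}dP\le4K/s.\tag{A.4}$$

The set $\{0<\mu\le h^2\}$ contributes at most $2Kh^2$ to the integral of $G$. On $\{\mu>h^2\}$, put $y=h^2/\mu$. Then

$$G\le C\big(|\rho|h+h^2+y^2+|\rho|y+h|\rho|^{3/2}\mu^{-1/2}\big).$$

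By (A.4), $y^2$ integrates over this set to at most $4Kh^2$. By the Cauchy–Schwarz inequality, the first four terms therefore contribute at most $C(Th+h^2)$.

The last term contributes nothing if $T=0$. Otherwise, split at $\mu=T^2$ and use (A.4) and Hölder's inequality:

$$\int_{\mu>0}|\rho|^{3/2}\mu^{-1/2}dP\le4KT+T^{3/2}(4K/T^2)^{1/4}\le CT.\qquad\square$$

**Proof of Proposition 3.1** Let $h=H(P,Q)>0$. At every $w$, the tables of $P$ and $Q$ are within Hellinger distance $h$. By (A.3), Lemma A.2 and (A.2), the quantity $(\int_{\mu>0}\rho_Q^2dP)^{1/2}$ is within $Ch$ of $T(P)$. Adding the set $D=\{\mu=0\}$ to the integral changes this quantity by at most $P(D)^{1/2}$. Finally, since $|\rho_Q|\le1$, the triangle inequality gives

$$\big|\|\rho_Q\|_{L^2(Q)}-\|\rho_Q\|_{L^2(P)}\big|\le\Big\{\int\rho_Q^2(\sqrt{dQ}-\sqrt{dP})^2\Big\}^{1/2}\le h.\qquad\square$$

Let $V_1,\dots,V_n$ be i.i.d. with law $P$, and write $V_I=(V_i)_{i\in I}$. In the next two lemmas $q$ is a positive integer. Their hypotheses are required for all $I$ with $|I|\le q$ and all $i\in I$.

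**Lemma A.3.** *Let $f_i\ge0$ be random variables with $E(f_i^q\mid V_I)\le g(V_i)^q$, where $0\le g\le1$. Then, for every $\lambda>0$,*

$$\Big\|n^{-1}\sum f_i\Big\|_q\le e^\lambda\int g\,dP+\frac q{\lambda n}.$$

**Proof of Lemma A.3** Condition on $V_I$ with $I=\{i_1,\dots,i_q\}$. Hölder's inequality gives $E(f_{i_1}\cdots f_{i_q})\le E\{g(V_{i_1})\cdots g(V_{i_q})\}$. Summing over all index tuples shows that $\|\sum f_i\|_q\le\|S\|_q$, where $S=\sum g(V_i)$.

Put $A=n(e^\lambda-1)\int g\,dP$. By convexity, $Ee^{\lambda S}\le e^A$. Since $y_+^q\le q^qe^y$, we get $\|(\lambda S-A)_+\|_q\le q$, and hence $\|S\|_q\le(A+q)/\lambda$. Now use $e^\lambda-1\le\lambda e^\lambda$. $\square$

**Lemma A.4.** *Let $\widehat\pi_1,\dots,\widehat\pi_n$ be random tables such that, almost surely, $\phi(\widehat\pi_i)=0$ whenever $\mu(V_i)=0$. Put $h_i=H\{\widehat\pi_i,\pi(V_i)\}$. If $E(h_i^{4q}\mid V_I)\le h^{4q}$ for some $h\ge\sqrt{q/n}$, then*

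$$\Big\|\Big\{n^{-1}\sum\phi^2(\widehat\pi_i)\Big\}^{1/2}-T\Big\|_q\le Ch.$$

**Proof of Lemma A.4** By (A.3), $f_i=|\phi^2(\widehat\pi_i)-\rho^2(V_i)|$ is at most $CG(V_i,h_i)$. The expression $|\rho|\Delta+\Delta^2$ is a polynomial of degree four in $h_i$, with nonnegative coefficients determined by $V_i$. So the conditional $L^q$ norm of $f_i$ is at most $CG(V_i,h)$.

Lemmas A.2 and A.3, with $\lambda=1$, give $\|n^{-1}\sum f_i\|_q\le C(Th+h^2)$. By (A.1), the same bound holds for $n^{-1}\sum\rho^2(V_i)-T^2$, because $\rho^2\le1$ and $\operatorname{var}\rho^2(V_i)\le T^2$. Apply (A.2). $\square$

**Proof of Theorem 3.1** Let $\widehat\pi_i$ be the table of $P_n$ at $V_i$. If $\mu(V_i)=0$, then almost surely a margin of $\widehat\pi_i$ vanishes.

Condition on $V_I$, and consider a cell with true probability $a$ and empirical frequency $\widehat a$. The observations in $I$ contribute at most $q/n$ to $|\widehat a-a|$, and the others are still i.i.d. By (A.1), the conditional $L^{4q}$ norm of $\widehat a-a$ is at most $C(\sqrt{aq/n}+q/n)$. Applying (A.2) to the four cells gives

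$$E(h_i^{4q}\mid V_I)^{1/(4q)}\le C\sqrt{q/n}.\tag{A.5}$$

Lemma A.4 now yields $\|T(P_n)-T\|_q\le C\sqrt{q/n}$ for every $q$. For $t\ge1$, Markov's inequality with $q=\lceil t\rceil$ gives $\Pr\{|T(P_n)-T|>C\sqrt{t/n}\}\le e^{-t}$. The factor 3 in the theorem covers $t<1$. $\square$

**Proof of Theorem 3.2** We drop the superscripts. By Theorem 3.1, the inequality $|\widehat u_j^{1/2}-u_j^{1/2}|\le\varsigma_n^{1/2}/4$ fails with probability at most $3\exp(-cn\varsigma_n)$. When it holds, $u_j\ge2\varsigma_n$ implies $\widehat u_j>\varsigma_n$, and $\widehat u_j>\varsigma_n$ implies $u_j>\varsigma_n/2$. A union bound over the active indices gives (i). A union bound over all indices gives (ii) and (iii). $\square$

### A2 Proofs for Section 3.3

The first lemma is a standard convex localization bound, proved here in the form we need.

**Lemma A.5.** *Assume (C2) and (C3). Let $t\ge1$, $r=r_n(t)$ and $Lr^2\le c$. For each $j$, with probability at least $1-5e^{-t}$,*

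$$\|\widehat g_j-g_j^*\|_2\le Cr,\qquad\|\widehat g_j-m_j\|_2\le Cr,\qquad\|\widehat g_j-m_j\|_\infty\le C\sqrt L\,r.$$

**Proof of Lemma A.5** By (C2), the first bound implies the other two. Omit $j$, let $R(g)=\ell\{W-g(Z)\}-\ell(\varepsilon)$, and let $\bar R(g)$ be its sample mean. Consider the sphere $\mathcal S=\{g\in\mathcal G:\|g-g^*\|_2=Ar\}$, where $A\ge2$ is fixed below. If $c$ is small enough in terms of $A$ and $M$, then $\|g-m\|_\infty\le1/M$ on $\mathcal S\cup\{g^*\}$.

On $\mathcal S$ we have $Ar/2\le\|g-m\|_2\le2Ar$. Hence (C3) gives

$$\inf_{\mathcal S}ER(g)\ge A^2r^2/(4M),\qquad ER(g^*)\le Mr^2.$$

It also gives $E|R(g)|^k\le8k!M^kA^2r^2$ on $\mathcal S\cup\{g^*\}$ for $k\ge2$, because $|R(g)|\le\Lambda|g(Z)-m(Z)|$.

Take an $Ar/n^2$-net of $\mathcal S$ with at most $(3n^2)^L$ points, and note that $t+L\log(3n^2)\le Cnr^2$. By Bernstein's inequality, with probability at least $1-4e^{-t}$, we have $|\bar R-ER|\le CAr^2$ on the net and at $g^*$. Here $C$ does not depend on $A$.

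By Chernoff's bound, with probability at least $1-e^{-t}$ the sample mean of $\Lambda$ is at most $M(\log2+t/n)\le C$. Moving a point of $\mathcal S$ to the net then changes $\bar R$ by at most $C\sqrt L\,Ar/n^2\le CAr^2$. For a large constant $A$, it follows that $\inf_{\mathcal S}\bar R>\bar R(g^*)$. By convexity, every minimizer lies inside $\mathcal S$. $\square$

Fix $j\ge1$. A *code* $S=(S_0,S_j)$ consists of two lists, each of $L$ ordered pairs of sample indices. There are $n^{4L}$ codes. Let $I(S)$ be the set of indices that occur in $S$, so that $|I(S)|\le4L$. For $k\in\{0,j\}$, let $g_{k,S}$ be the $L^2$ projection of $g_k^*$ onto

$$\{g\in\mathcal G:W_{ak}-g(Z_a)=W_{bk}-g(Z_b)\text{ for all }(a,b)\in S_k\},$$

with $g_{k,S}=g_k^*$ if this set is empty. Let $\widehat Q_S$ be the empirical law of

$$\big(W_{i0}-g_{0,S}(Z_i),\ W_{ij}-g_{j,S}(Z_i)\big),\qquad i\notin I(S).$$

The functions $g_{k,S}$ depend only on the observations in $I(S)$. Given those observations, the displayed pairs are i.i.d. with some law $Q_S$. Under (C5), $Q_S$ has continuous marginals.

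**Lemma A.6.** *Assume (C2), (C5) and $L\le n/8$. Almost surely, some code $S$ satisfies*

$$\|g_{k,S}-g_k^*\|_2\le\|\widehat g_k-g_k^*\|_2\quad(k=0,j),\qquad\big|(\widehat u_j^{RPC})^{1/2}-T(\widehat Q_S)\big|\le C\sqrt{L/n}.$$

**Proof of Lemma A.6** Let $\mathcal C_k$ be the set of $g\in\mathcal G$ such that $W_{ak}-g(Z_a)\le W_{bk}-g(Z_b)$ whenever $\widehat\varepsilon_{ak}\le\widehat\varepsilon_{bk}$. This is a closed polyhedron containing $\widehat g_k$. The projection $\widetilde g_k$ of $g_k^*$ onto it is therefore no farther from $g_k^*$ than $\widehat g_k$ is.

Consider the affine space on which all constraints active at $\widetilde g_k$ hold with equality. Its points near $\widetilde g_k$ lie in $\mathcal C_k$, so $\widetilde g_k$ is also the projection of $g_k^*$ onto this space. The space is defined by at most $L$ of its equations. Padding with the pair $(1,1)$ if necessary, we obtain a code with $g_{k,S}=\widetilde g_k$ for $k=0,j$.

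Almost surely, no $\widehat Q_S$ has ties in either coordinate. The constraints defining $\mathcal C_k$ then force the fitted residuals outside $I(S)$ to be distinct, and to be ordered as the residuals from $g_{k,S}$. Let $P'$ be the empirical law of these $N\ge n-4L$ fitted pairs. Since $T$ depends only on ranks, $T(P')=T(\widehat Q_S)$.

The empirical law $Q'$ of all $n$ fitted pairs satisfies $Q'\ge(N/n)P'$. Hence $H^2(P',Q')\le2-2\sqrt{N/n}\le8L/n$. The marginals of $P'$ are 2-regular, and $P'(D)\le2/N$. Proposition 3.1 completes the proof. $\square$

**Proof of Theorem 3.3** Write $r=r_n(t)$. Let $\mathcal E$ be the event on which the bounds of Lemma A.5 hold for both indices $0$ and $j$.

*The case (C5).* Apply Theorem 3.1 conditionally for each code, and take a union bound. With probability at least $1-3e^{-t}$,

$$\max_S|T(\widehat Q_S)-T(Q_S)|\le C\sqrt{(4L\log n+t)/n}\le Cr.$$

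On $\mathcal E$, the code from Lemma A.6 has $\|g_{k,S}-m_k\|_2\le Cr$ for $k=0,j$. Let $P$ be the law of $(\varepsilon_0,\varepsilon_j)$. By (C5) and the convexity of $H^2$,

$$H^2(Q_S,P)\le M^2\big(\|g_{0,S}-m_0\|_2^2+\|g_{j,S}-m_j\|_2^2\big)\le Cr^2.$$

So $|T(Q_S)-T(P)|\le Cr$ by Proposition 3.1. Adding these two bounds to that of Lemma A.6 proves the claim.

*The case (C4).* Put $V_i=(\varepsilon_{i0},\varepsilon_{ij})$ and $q=\lceil t\rceil$. Let $\delta=C\sqrt L\,r$ be the uniform bound in Lemma A.5. On $\mathcal E$, let $\widehat\pi_i$ be the empirical table of the fitted residuals at the $i$th fitted pair. Off $\mathcal E$, let $\widehat\pi_i=\pi(V_i)$.

On $\mathcal E$, replacing true residuals by fitted ones can move observation $l$ to another cell only if a coordinate of $V_l-V_i$ is at most $2\delta$ in absolute value. Let $N_i$ count such $l$. The squared Hellinger distance between the two empirical tables is at most their $\ell_1$ distance, hence at most $2N_i/n$.

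Given $V_I$, with $i\in I$ and $|I|\le q$, the count $N_i$ is at most $q$ plus a binomial variable with success probability at most $8M\delta$. By (A.1), the conditional $L^{2q}$ norm of $N_i/n$ is at most $C(\delta+q/n)$. Together with (A.5), this verifies the hypothesis of Lemma A.4 with $h=C\sqrt{\delta+q/n}$. Since $q/n\le2r^2\le C\delta$, Markov's inequality finishes the proof. $\square$

**Proof of Theorem 3.4** Take $t=cnb_n$; the bounds are trivial if $t<1$. By (1), $r_n^2(t)\le2cb_n$. Since $\nu_n\le1$, this gives $Lr_n^2(t)\le2c$ and, for $c\le1/2$, $e_n(t)\le\sqrt{2c}\,\nu_n$ in both cases. For small $c$, Theorem 3.3 therefore bounds the error of the root utility by $\nu_n^{1/2}/4$, except with probability $Ce^{-t}$. The proof of Theorem 3.2 now applies. $\square$

**Proof of Theorem 3.5** Condition on a training half for which the bounds of Lemma A.5 hold for the indices $0$ and $j$. Put $r=r_n(t)$ and $\delta=(\widehat g_0-m_0,\widehat g_j-m_j)$. Let $P$ be the law of $\varepsilon=(\varepsilon_0,\varepsilon_j)$, with density $f$, and let $Q$ be the law of $\varepsilon-\delta(Z)$. By Theorem 3.1, it suffices to show that $|T(Q)-T(P)|\le C\sqrt{t/n}$.

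Suppose first that $t/n\ge r_n^2(0)$. Condition (C6) implies (C5) with constant $2M$, because $\|\nabla f^{1/2}\|_2\le2\|\nabla f^{1/4}\|_4$. Hence $H(P,Q)\le Cr\le C\sqrt{t/n}$, and Proposition 3.1 applies.

Suppose next that $t/n<r_n^2(0)$. Since $T$ is translation invariant, we may replace $\delta(Z)$ by $U=\delta(Z)-E\delta(Z)$. Then $Q$ has density $ER_w^4$ at $w$, where $R_w=f^{1/4}(w+U)$. Because $EU=0$, Taylor's formula in $L^2(dw)$ gives

$$\|ER_w^2-f^{1/2}(w)\|_{L^2(dw)}\le CE|U|^2.$$

For an independent copy $R_w'$, the Cauchy–Schwarz inequality gives

$$\operatorname{var}(R_w^2)=\tfrac12E\{(R_w-R_w')^2(R_w+R_w')^2\}\le2\{E(R_w-R_w')^4\,ER_w^4\}^{1/2}.$$

Consequently,

$$0\le(ER_w^4)^{1/2}-ER_w^2\le2\{E(R_w-R_w')^4\}^{1/2}.$$

By the bound on $\nabla f^{1/4}$, the right side has $L^2(dw)$ norm at most $C\|U\|_4^2$. Therefore

$$H(P,Q)\le C\|\delta\|_4^2\le C\|\delta\|_\infty\|\delta\|_2\le C\sqrt L\,r_n^2(0)\le Cn^{-1/2},$$

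and Proposition 3.1 applies again.

Finally, $Lr_n^4(0)\le M/n$ implies $L=o(n)$ and hence $Lr_n^2(0)\to0$. So $t=cn\min(\nu_n,1/L)$ is admissible for large $n$, and the screening bounds follow as before. $\square$

### A3 Proofs for Section 3.4

**Lemma A.7.** *For every $\eta>0$ there is $\delta>0$ with the following property. Let $1/\delta\le t\le\delta n$ and $x=\sqrt{t/n}$. Suppose that $Q$ and a product law $Q^\circ$ both have continuous marginals, and that $H(Q,Q^\circ)\le\delta x$. Then the empirical law $Q_n$ of $n$ draws from $Q$ satisfies*

$$\Pr\{T(Q_n)>(1+\eta)x/\sqrt2\}\le e^{-t}.$$

**Proof of Lemma A.7** It suffices to prove that the bound eventually holds along any sequence with $t\to\infty$, $x\to0$ and $H(Q,Q^\circ)=o(x)$. By Proposition 3.1, $T(Q)=o(x)$.

Transform both laws by the marginal distribution functions of $Q$. This preserves $T(Q)$, $T(Q_n)$ and the product form of $Q^\circ$, and it does not increase $H$. Now $Q$ has uniform marginals, and its distribution function is $uv+o(x)$ uniformly. Write $\rho$ and $\mu$ for the functions associated with $Q$, and put $\widehat\rho=\rho_{Q_n}$.

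Fix an integer $k\ge3$. Divide $J=[1/k,1-1/k)$ into intervals of length $k^{-3}$, and let $\bar u$ be the left endpoint of the interval containing $u$. Put

$$\xi_u(s)=\frac{I(s\le u)-u}{\sqrt{u(1-u)}}.$$

For $u\in J$ we have $\xi_u^2\le k$ and

$$\|\xi_u-\xi_{\bar u}\|_{L^2(0,1)}^2=2-2\sqrt{\frac{\bar u(1-u)}{u(1-\bar u)}}\le\frac{2(u-\bar u)}{u(1-u)}\le\frac4{k^2}.\tag{A.6}$$

Define $S(u,v)=\int\xi_{\bar u}\otimes\xi_{\bar v}\,d(Q_n-Q)$ on $J^2$, and $S=0$ elsewhere. Below, $C$ does not depend on $k$, although the $O$ and $o$ terms may.

**Step 1.** We compare $\widehat\rho$ with $S$. Let $q=\lceil2t\rceil$. Condition on $V_I$ as in Lemma A.3, and write $V_i=(u,v)$.

Suppose that $(u,v)\in J^2$. Let $\widehat\pi$ be the empirical table, and let $\pi^\circ$ be the product table with margins $u,v$. The function $\phi$ is bounded, and it is smooth near $\pi^\circ$ uniformly over $J^2$. Hence

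$$\widehat\rho(u,v)=\int\xi_u\otimes\xi_v\,dQ_n+O(|\widehat\pi-\pi^\circ|^2).$$

By (A.5), the remainder has conditional $L^{2q}$ norm $O(x^2)$. Also $\int\xi_u\otimes\xi_v\,dQ=o(x)$. By (A.6), the function $\xi_u\otimes\xi_v-\xi_{\bar u}\otimes\xi_{\bar v}$ has second moment at most $16/k$, and it is bounded by $2k$. The observations in $I$ contribute only $O(x^2)$ to its centered sample mean. So, by (A.1), the conditional $L^q$ norm of $(\widehat\rho-S)^2(V_i)$ is eventually at most $Cx^2/k$.

Outside $J^2$, Lemma A.1 gives $|\widehat\rho|\le C(|\rho|+h_i+h_i^2/\mu)$. By (A.5), the same conditional norm is then at most $C\min(1,\rho^2+x^2+x^4/\mu^2)$.

We claim that

$$\int\min(1,x^4/\mu^2)\,dQ=o(x^2).\tag{A.7}$$

Fix $A>0$, and put $a=\min(u,1-u)$ and $b=\min(v,1-v)$. If $\mu\le Ax^2$, then either $\min(a,b)\le x^{5/2}$ or $\max(a,b)\le A^2x^{3/2}$. The first event has probability at most $4x^{5/2}$. The second is a product set, and each of its factors has $Q^\circ$-probability $O(x^{3/2})$. Its $Q$-probability is therefore at most $\{O(x^{3/2})+o(x)\}^2=o(x^2)$. By (A.4), the integral in (A.7) is at most $o(x^2)+8x^2/A$. Letting $A\to\infty$ proves the claim.

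The complement of $J^2$ has mass at most $4/k$, and $\int\rho^2dQ=o(x^2)$. So Lemma A.3 applies to $(\widehat\rho-S)^2(V_i)/C$ with a function $g$ that eventually satisfies $\int g\,dQ\le6x^2/k$. Take $\lambda=\frac12\log k$ and use Markov's inequality. With probability at least $1-e^{-2t}$,

$$\int(\widehat\rho-S)^2dQ_n\le Cx^2/\log k.\tag{A.8}$$

**Step 2.** We bound $S$. Let $\mathbf S$ be the vector with coordinates $k^{-3}S(\bar u,\bar v)$, one for each grid square. The $Q$-mass of each square tends to $k^{-6}$. By Bernstein's inequality, $\int S^2dQ_n\le(1+1/k)|\mathbf S|^2$ except on an event whose probability is exponentially small in $n$, and hence $o(e^{-t})$.

The vector $\mathbf S$ is a mean of bounded, centered, i.i.d. vectors of fixed dimension. Their covariance tends to $\Sigma\otimes\Sigma$, where $\Sigma_{\bar u\bar v}=k^{-3}\langle\xi_{\bar u},\xi_{\bar v}\rangle$.

The positive kernel $\langle\xi_u,\xi_v\rangle$ is that of Anderson and Darling (1952). It satisfies

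$$\int_0^1\langle\xi_u,\xi_v\rangle\sqrt{v(1-v)}\,dv=\tfrac12\sqrt{u(1-u)}.$$

By Schur's test, $\|\int f(u)\xi_u\,du\|_2\le2^{-1/2}\|f\|_2$. Apply this to step functions on $J$, and replace $\xi_u$ by $\xi_{\bar u}$ using (A.6). This gives $\|\Sigma\|\le\lambda_k:=(2^{-1/2}+2/k)^2$.

For a fixed unit vector $\mathbf a$, Bernstein's inequality now gives, eventually,

$$\Pr\{\mathbf a^T\mathbf S>(1+1/k)\sqrt2\,\lambda_kx\}\le2e^{-(1+1/k)t}.$$

Take a union bound over a finite $1/k$-net of the unit sphere, and combine the result with (A.8). Except with probability $o(e^{-t})$,

$$T(Q_n)\le\Big\{\frac{(1+1/k)^{3/2}}{1-1/k}\sqrt2\,\lambda_k+\frac C{\sqrt{\log k}}\Big\}x.$$

The expression in braces tends to $2^{-1/2}$ as $k\to\infty$. Choosing $k$ large proves the lemma. $\square$

**Proof of Theorem 3.6** Write $p=p_n$, $t_0=\log s_n+\sqrt{\log p}$ and $t=(1+\eta/4)\log p$. In case (ii), the assumptions give $r_n^2(t_0)=o(u_n^*)$ and $Lr_n^2(t_0)\to0$.

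Apply Theorem 3.1 or Theorem 3.3 at level $t_0$. With probability tending to one, all active root utilities are estimated with error $o(\sqrt{u_n^*})$, so all active predictors are selected. To exclude the inactive ones, we use Lemma A.7 with $\eta/20$ in place of $\eta$, noting that $(1+\eta/20)^2(1+\eta/4)<1+\eta$.

(i) Take $Q=Q^\circ$. Each inactive predictor is selected with probability at most $e^{-t}$, and $pe^{-t}\to0$.

(ii) By Lemma A.5, $\|\widehat g_0-g_0^*\|_2\le Cr_n(t_0)$ with probability tending to one. By Lemma A.6, we therefore need only consider codes with $\|g_{0,S}-g_0^*\|_2\le Cr_n(t_0)$. This restriction is determined by the observations in $I(S)$, on which we condition.

For inactive $j$, the law $Q^\circ$ of $(\varepsilon_0,X_j-g_{j,S}(Z))$ is a product law with continuous marginals. By (C5),

$$H(Q_S,Q^\circ)\le M\|g_{0,S}-m_0\|_2=o(\sqrt{t/n}).$$

Lemma A.7 thus applies to $\widehat Q_S$, whose sample size is $n\{1-o(1)\}$. The error $C\sqrt{L/n}$ in Lemma A.6 is $o(\sqrt{u_n^*})$. Hence the probability of any false selection is at most $o(1)+p\,n^{4L}e^{-t}$, which tends to zero.

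(iii) We align the alternative with the leading eigenfunction above, as in the theory of local Bahadur efficiency (Nikitin (1995)). Under $\mathbb P_0$, let $Y,X_1,\dots,X_p$ be independent standard normal variables, independent also of $Z$. Let $\theta=2\sqrt{u_n}$, which tends to zero. Let $\mathbb P_j$ have density $1+\theta\zeta_j$ with respect to $\mathbb P_0$, where

$$\zeta_j=3\{2\Phi(Y)-1\}\{2\Phi(X_j)-1\}.$$

Thus $(Y,X_j)$ has a Farlie–Gumbel–Morgenstern copula and is independent of all other variables. The marginals remain standard normal, so all $m_k$ vanish and (C3) holds for both losses. The Fisher information is bounded for $\theta\le1/6$, which gives (C5).

On the uniform scale, $\rho^2(u,v)=9\theta^2u(1-u)v(1-v)$. Its integral against the copula density is $\theta^2/4=u_n$, as required.

Let $R_j$ be the likelihood ratio of the sample. Under $\mathbb P_0$, the variable $\zeta_j$ is bounded, with mean zero and variance one. Hence, under $\mathbb P_j$, the mean of $\log R_j$ is

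$$n\{\theta^2/2+O(\theta^3)\}\le\{1-\eta+o(1)\}\log p,$$

and its variance is $O(\log p)$. By Chebyshev's inequality, $\mathbb P_j(R_j>p^{1-\eta/2})\to0$ uniformly in $j$.

Let $E_j=\{j\in\widehat{\mathcal M},\,|\widehat{\mathcal M}|\le p^{\eta/4}\}$. At most $p^{\eta/4}$ of these events can occur together. Therefore

$$\frac1p\sum_j\mathbb P_j(E_j)\le o(1)+p^{-\eta/2}\sum_j\mathbb P_0(E_j)\le o(1)+p^{-\eta/4}\to0.\qquad\square$$
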